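\documentclass[11pt,twoside]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bbh}{\mathbb H}
\newcommand{\bbr}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\e}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[prop]{Remark}
\newtheorem{example}{Example}

\title{On exact small ball asymptotics for symmetric stable measures
in a Hilbert space\thanks{\textit{MSC 2020 subject classifications}.
Primary 60B11, 60E07.}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every infinite-dimensional symmetric $\alpha$-stable measure on a
separable Hilbert space, $0<\alpha<2$, we find the exact (not only
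logarithmic) asymptotics of the measure of small centred balls, in terms of
the Laplace transform of the squared norm. The coordinates need not be
independent. The corresponding upper bound holds for all centres, and a lower
bound holds in a range of centres whose order cannot be enlarged. If the
measure is not concentrated on a hyperplane, the ratio of the measures of a
shifted and a centred small ball has a limit for every shift. We identify this
limit, also for ellipsoids that are trace-class perturbations of the ball.
\end{abstract}

\section{Introduction}

The problem considered here goes back to 1977, when Paulauskas carried
Hoffmann-J{\o}rgensen's estimates of small Gaussian balls (see \cite{HSD})
over to stable measures in a Hilbert space. His results, made available much
later in \cite{P}, are upper bounds for two families of symmetric stable
measures: those with independent coordinates and the sub-Gaussian ones. Lower
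bounds were obtained only for the first family, and they are far from the upper
ones. He pointed to two things that were available for Gaussian measures and
missing for stable ones. A rotation cannot make the coordinates independent,
and the bounds do not show how the measure of a ball depends on its centre.

The case of independent coordinates is now well understood. Logarithmic
asymptotics were found by Aurzada \cite{A} and by Borovkov and Ruzankin
\cite{BR}. Sytaya's exact formula for Gaussian measures \cite{Sy} was extended
to series of independent positive variables by Lifshits \cite{L}, and under
minimal moment assumptions by Rozovsky \cite{R}. For general symmetric stable
measures the main tool has been metric entropy, see Li and Linde \cite{LL} and
Aurzada, Lifshits and Linde \cite{ALL}. It applies in Banach spaces, but gives
at best the order of the logarithm of the probability. For some self-similar
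processes the constant in the logarithmic asymptotics is known to exist
\cite{LS}, and shifted balls for stable L\'evy motion in the uniform norm were
studied in \cite{Sh}. We do not know of an earlier exact formula that covers
arbitrary spectral measures.

We prove such a formula. Let $\mu$ be a symmetric $\alpha$-stable measure,
$0<\alpha<2$, which is not concentrated on a finite-dimensional subspace. Put
$L_a(h)=\int e^{-h\|x-a\|^2/2}\mu(dx)$ and $\Lambda=-\log L_0$. Define $h$ by
$\Lambda'(h)=\e^2/2$, and let $v=-h^2\Lambda''(h)$ and
$\ell=\log(L_0(h)/L_a(h))$. Then $v\to\infty$ as $\e\to0$, and our main result
(Propositions \ref{upper} and \ref{lower}) is
\begin{equation}\label{main}
e^{-C(1+\ell)^2/v}\le
\frac{\mu\{x:\|x-a\|\le\e\}}{(2\pi v)^{-1/2}e^{h\e^2/2}L_a(h)}
\le\sqrt{1+1/v}.
\end{equation}
Here $C$ is an absolute constant. The upper bound holds for all $a$ and $\e$,
and the lower bound holds if $v\ge C$ and $\ell\le v/4$. Thus the ratio tends
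to one for centred balls, and more generally when $\ell=o(\sqrt v)$. The last
condition cannot be replaced by $\ell=O(\sqrt v)$.

One consequence does not involve Laplace transforms (Proposition \ref{limit}).
Suppose that $\mu$ is not concentrated on a closed hyperplane, and let $f_n$ be
the density of the first $n$ coordinates. Then for every $a$ and every
self-adjoint trace-class operator $V$ with eigenvalues greater than $-1$,
\[
\lim_{\e\to0}\frac{\mu\{x:\|(I+V)^{1/2}(x-a)\|\le\e\}}{\mu\{x:\|x\|\le\e\}}
=\frac1{\sqrt{\det(I+V)}}\,\lim_{n\to\infty}\frac{f_n(a_1,\dots,a_n)}{f_n(0)}.
\]
For independent coordinates, comparison theorems of this kind, with $a=0$ and
diagonal $V$, are due to Li \cite{Li} and to Gao, Hannig and Torcaso
\cite{GHT}. The limit with $V=0$, which defines the Onsager--Machlup function,
is classical for Gaussian measures and was studied for product measures in
\cite{AKLS}.

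The key step is to show that, if $X$ has the law $\mu$, then $\|X-a\|^2$ is
distributed as $\|X\|^2$ plus an independent non-negative variable. In general
$\Lambda$ has no closed form, so we also bound it from both sides by a
determinant built from the spectral measure (Proposition \ref{explicit}).
Non-symmetric measures, and the cubes which are also treated in \cite{P}, are
not considered.

\section{Results}

We take $\bbh=\ell_2$ with norm $\|\cdot\|$ and scalar product
$(\cdot,\cdot)$. We write $\pi_n$ for the projection onto the first $n$
coordinates, $S_\e(a)=\{x:\|x-a\|\le\e\}$ and $S_\e=S_\e(0)$. Everywhere
$0<\alpha<2$, and $X$ is a random vector whose law $\mu$ has the characteristic
function (ch.f.)
\begin{equation}\label{chf}
\widehat\mu(y)=\exp\Big\{-\int|(y,s)|^\alpha\sigma(ds)\Big\},
\end{equation}
where $\sigma\ne0$ is a finite measure on the unit sphere. Every symmetric
$\alpha$-stable measure other than $\delta_0$ has this form \cite{Lin}. We call
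$\mu$ \emph{infinite-dimensional} if the closed linear span of the support of
$\sigma$ is infinite-dimensional, and \emph{full} if this span is $\bbh$. For
$h>0$ put
\[
L_a(h)=\E e^{-h\|X-a\|^2/2},\qquad L=L_0,\qquad \Lambda=-\log L.
\]

Let $g_1,g_2,\dots$ be independent standard normal variables, independent of
$X$, and let $g(s)=\sum_jg_js_j$. Put
\[
J=\int|g(s)|^\alpha\sigma(ds),\qquad J_n=\int|g(\pi_ns)|^\alpha\sigma(ds).
\]
Then $0<\E J<\infty$ and $J_n\to J$ in $L_1$. Computing
$\E\exp\{i\sqrt h\,g(\pi_n(X-a))\}$ in two ways and letting $n\to\infty$, we get
the familiar identity
\begin{equation}\label{dual}
L_a(h)=\E\big[\cos(\sqrt h\,g(a))\exp\{-h^{\alpha/2}J\}\big].
\end{equation}

We shall use two known facts, see \cite[Ch.~3]{B} and \cite[Ch.~1, 3, 6]{SSV}.
Let $\Omega=\mathbb C\setminus(-\infty,0]$.

\begin{itemize}
\item[(A)] Weak limits of finite convolutions of gamma laws are called
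generalized gamma convolutions (GGC). This class is weakly closed and contains
the positive stable laws. A law on $[0,\infty)$ with Laplace transform
$e^{-\Psi}$ is a GGC if and only if $\Psi'$ extends holomorphically to $\Omega$
with $\Im\Psi'(z)\le0$ for $\Im z>0$. In this case
$\Psi(h)=ch+\int\log(1+h\lambda)U(d\lambda)$, with $c\ge0$ and a measure $U$ on
$(0,\infty)$.
\item[(B)] If $w$ is holomorphic in $\Omega$, non-negative on $(0,\infty)$, and
$\Im w(z)\ge0$ for $\Im z>0$, then $e^{-w}$ is completely monotone. Complete
monotonicity is preserved by bounded mixtures and pointwise limits. A
completely monotone function equal to $1$ at $0+$ is the Laplace transform of a
probability law on $[0,\infty)$.
\end{itemize}

We begin in $\bbr^n$. Fix $\delta>0$ and non-zero vectors
$x_1,\dots,x_m\in\bbr^n$, and put $K(s)=\sum_{j\le m}s_jx_jx_j^T$ for
$s\in\mathbb C^m$. Let $\eta=(\eta_1,\dots,\eta_m)$ have independent
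coordinates with densities proportional to
\[
s^{\beta_j-1}e^{-b_js}\,\mathbf 1_{\{s>\delta\}},\qquad 0<\beta_j\le1,\quad b_j>0.
\]
For a real positive definite matrix $A$, let $P_A$ be the law of $\eta$
reweighted by $\det(A+K(\eta))^{-1/2}$ and normalized. For $|\theta|<\pi/2$ put
\[
d(z)=\Re(e^{i\theta}z),\qquad \Pi_\theta=\{z:d(z)>0\}.
\]
Let $\cA_\theta$ be the set of complex symmetric matrices $A$ for which the real
matrix $\Re(e^{i\theta}A)$ is positive definite.

The next lemma says that Rosenblatt's successive quantile transformation
\cite{Ro} of $P_A$ can be continued to complex $A$. The boundary point argument
in its proof is a half-plane version of Jack's lemma \cite{J}.

\begin{lemma}\label{coupling}
There is a function $\xi(\tau,A)\in(0,\infty)^m$ of $\tau\in[0,\infty)^m$ and of
a real positive definite $A$ with the following properties.
\begin{enumerate}
\item[(i)] If $\tau$ has independent standard exponential coordinates, then
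$\xi(\tau,A)$ has the law $P_A$.
\item[(ii)] For each $|\theta|<\pi/2$, $\xi$ extends to a continuous map
$[0,\infty)^m\times\cA_\theta\to\Pi_\theta^m$ which is holomorphic in $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
A matrix $A\in\cA_\theta$ is invertible, and $\|A^{-1}\|$ is at most the
reciprocal of the least eigenvalue of $\Re(e^{i\theta}A)$. If $x\ne0$ is real
and $y=A^{-1}x$, then $x^TA^{-1}x=y^*\bar Ay$, so
$(x^TA^{-1}x)^{-1}\in\Pi_\theta$. Hence for $z\in\Pi_\theta$ the number
\[
\omega=x^T(A+zxx^T)^{-1}x=\frac1{z+(x^TA^{-1}x)^{-1}}
\]
satisfies
\begin{equation}\label{res}
\Re(e^{-i\theta}\omega)>0,\qquad|\omega|\le1/d(z).
\end{equation}

We use induction on $m$, the case $m=0$ being trivial. Suppose that $\xi$ has
been constructed for $m$ variables, and add one more, with parameters
$x,\beta,b$. Write $A_z=A+zxx^T$. Under the new reweighted law the last variable
has a density on $(\delta,\infty)$ proportional to
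\[
\varphi(s)=s^{\beta-1}e^{-bs}\,\E\det(A_s+K(\eta))^{-1/2}.
\]
Given its value $s$, the first $m$ variables have the law $P_{A_s}$.
Differentiation under the expectation gives $-\varphi'(s)/\varphi(s)=Q(s,A)$
for $s>0$, where
\[
Q(z,A)=b+\frac{1-\beta}z
+\frac12\,\E\,x^T\big(A_z+K(\xi(\tau,A_z))\big)^{-1}x .
\]
By the induction hypothesis, and by \eqref{res} applied to
$A+K(\xi(\tau,A_z))\in\cA_\theta$, this formula defines a holomorphic function
on $\Pi_\theta\times\cA_\theta$, and
\begin{equation}\label{Q}
\Re(e^{-i\theta}Q)>0,\qquad|Q-b|\le2/d(z).
\end{equation}
Put
\[
u(z,A)=\int_0^\infty\exp\Big\{-\int_0^sQ(z+r,A)\,dr\Big\}ds .
\]
Since $d(z+r)=d(z)+r\cos\theta$, the modulus of the integrand is at most
$e^{-bs}(1+s/d(z))^{2/\cos\theta}$. Thus $u$ is holomorphic, and it is bounded
on $\{d(z)\ge y\}\times\cA_\theta$ for each $y>0$. Differentiating, we get
$\partial_zu=Qu-1$.

We claim that
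\begin{equation}\label{inward}
\Re(e^{i\theta}u)\ge0 .
\end{equation}
Fix $A$. For $\Re\zeta>0$ put $G(\zeta)=e^{i\theta}u(e^{-i\theta}\zeta,A)$ and
$q(\zeta)=e^{-i\theta}Q(e^{-i\theta}\zeta,A)$. Then $G'=qG-1$ and $\Re q>0$.
Suppose that $\kappa=\inf_{\Re\zeta\ge y}\Re G(\zeta)<0$ for some $y>0$. The
harmonic function $\Re G$ is bounded in this half-plane, so there are real $t_k$
with $\Re G(y+it_k)\to\kappa$. By Montel's theorem we may assume that
$G(\cdot+it_k)\to G_*$ and $q(\cdot+it_k)\to q_*$ locally uniformly in
$\Re\zeta>0$.

The function $\Re G_*$ attains its minimum $\kappa$ over $\Re\zeta\ge y$ at the
point $y$. At this point its vertical derivative vanishes and its horizontal
derivative is non-negative, so $G_*'(y)$ is real and non-negative. Therefore
$q_*(y)G_*(y)=1+G_*'(y)$ is a positive number. As $\Re q_*(y)\ge0$, it follows
that $\kappa=\Re G_*(y)\ge0$. This contradiction proves \eqref{inward}.

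Now let $z(t,A)$ solve
\[
\partial_tz=u(z,A),\qquad z(0,A)=\delta .
\]
By \eqref{inward} the solution stays in $\{d(z)\ge\delta\cos\theta\}$, where $u$
is bounded. So it exists for all $t\ge0$, is continuous in $(t,A)$, and is
holomorphic in $A$.

For real $A$ and $s>0$ we have $u(s,A)=\Phi(s)/\varphi(s)$, where
$\Phi(s)=\int_s^\infty\varphi$. Hence $\Phi(z(t,A))=e^{-t}\Phi(\delta)$. Thus for
real $A$ the variable $z=z(\tau_{m+1},A)$ does not depend on $\theta$ and has
the density proportional to $\varphi$ on $(\delta,\infty)$. The vector
$(\xi(\tau,A_z),z)$ has all the required properties.
\end{proof}

\begin{prop}\label{structure}
Let $X$ have the ch.f. \eqref{chf} and let $a\in\bbh$.
\begin{enumerate}
\item[(i)] There is a random variable $Y_a\ge0$, independent of $X$, such that
$\|X-a\|^2$ and $\|X\|^2+2Y_a$ have the same law.
\item[(ii)] The ratio
$\rho_n(h)=\E e^{-h\|\pi_n(X-a)\|^2/2}\big/\E e^{-h\|\pi_nX\|^2/2}$ is
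non-increasing both in $n$ and in $h$.
\item[(iii)] There is a measure $U\ne0$ on $(0,\infty)$ such that
\begin{equation}\label{thorin}
\Lambda(h)=\int\log(1+h\lambda)\,U(d\lambda).
\end{equation}
\end{enumerate}
\end{prop}

\begin{proof}
For any random vector $X$ in $\bbr^n$, $a\in\bbr^n$ and a non-negative definite
matrix $B$, put
\[
\rho(B)=\E e^{-(B(X-a),X-a)/2}\big/\E e^{-(BX,X)/2}.
\]
Consider the following properties:
\begin{enumerate}
\item[(a)] $h\mapsto\rho(hI)$ is completely monotone;
\item[(b)] $\rho$ is non-increasing in the order of quadratic forms;
\item[(c)] the law of $\|X\|^2/2$ is a GGC.
\end{enumerate}
All three are preserved by weak convergence.

We first prove them for $X=\sum_{j\le m}\sqrt{\eta_j}\,g_jx_j$, where $\eta$ is
as in Lemma \ref{coupling} and is independent of the $g_j$. Given $\eta$, this
vector is Gaussian with covariance $K(\eta)$. Hence
\[
\E e^{-(A^{-1}(X-a),X-a)/2}
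=(\det A)^{1/2}\,\E\,
\frac{\exp\{-a^T(A+K(\eta))^{-1}a/2\}}{\det(A+K(\eta))^{1/2}},
\]
and by Lemma \ref{coupling}
\begin{equation}\label{mix}
\rho(A^{-1})=\E e^{-w(\tau,A)},\qquad
w(\tau,A)=\tfrac12a^T\big(A+K(\xi(\tau,A))\big)^{-1}a .
\end{equation}

The extensions of $\xi$ for two values of $\theta$ agree, since
$\cA_\theta\cap\cA_{\theta'}$ is convex and contains the real positive definite
matrices. The union of the sets $\cA_\theta$ contains $z^{-1}I$ for every
$z\in\Omega$. If $\Im A$ is negative definite, then $A\in\cA_\theta$ for all
$\theta$ close to $\pi/2$. Letting $\theta\uparrow\pi/2$, we obtain for such $A$
\begin{equation}\label{sign}
\Im\xi_j(\tau,A)\le0\quad(j\le m),\qquad\text{and hence}\qquad
\Im w(\tau,A)\ge0 .
\end{equation}
So (B) applies to $z\mapsto w(\tau,z^{-1}I)$, and \eqref{mix} gives (a).

Next apply \eqref{sign} to $A-itB$, with $A,B$ real positive definite, and let
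$t\downarrow0$. This shows that the derivative of $w(\tau,\cdot)$ at $A$ in the
direction $B$ is non-positive. By \eqref{mix} and continuity, (b) follows.

Finally, $L(h)=\E\det(I+hK(\eta))^{-1/2}$ gives, for $z>0$,
\[
\Lambda'(z)=\tfrac12\E\tr\big[K_z(I+zK_z)^{-1}\big],\qquad
K_z=K(\xi(\tau,z^{-1}I)).
\]
The matrix in brackets equals $z^{-1}I-z^{-2}(z^{-1}I+K_z)^{-1}$. It is
holomorphic in $\Omega$ and locally bounded uniformly in $\tau$, so the formula
extends $\Lambda'$ to $\Omega$. For a real vector $e$ and $y=(I+zK_z)^{-1}e$ we
have
\[
e^TK_zy=y^*K_zy+\bar z\|K_zy\|^2 .
\]
By \eqref{sign} the imaginary part of this number is non-positive when
$\Im z>0$. Now (A) gives (c).

Let $\delta\to0$. Then (a)--(c) hold when the $\eta_j$ are gamma variables with
shapes at most one. The vectors $x_j$ may be repeated, so they also hold when
the $\eta_j$ are finite sums of independent gamma variables. By (A) they hold
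when the $\eta_j$ are positive $\alpha/2$-stable. This covers the symmetric
$\alpha$-stable laws on $\bbr^n$ with finitely supported spectral measure. One
more weak limit covers all symmetric $\alpha$-stable laws on $\bbr^n$.

For $X$ in $\bbh$, apply this to $\pi_nX$ and $\pi_na$. Property (b) gives (ii).
Letting $n\to\infty$ in (a), we see that $L_a/L$ is completely monotone. It
equals $1$ at $0+$, which gives (i). In the same way (c) gives \eqref{thorin} up
to a term $ch$. Here $c=0$, because $\Lambda(h)\le h^{\alpha/2}\E J$ by
\eqref{dual} and Jensen's inequality.
\end{proof}

\begin{remark}
For a Gaussian measure, (i) is the usual decomposition of a non-central
chi-square variable, and $2U$ counts the eigenvalues of the covariance. Part
(iii) is only a tool for us: $U$ replaces these eigenvalues. For the two
families of \cite{P}, (iii) also follows from Bondesson's theorem \cite{B2} that
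a product of independent GGC variables is a GGC.
\end{remark}

Put $p=p(\lambda)=h\lambda/(1+h\lambda)$. By \eqref{thorin},
\[
h\Lambda'(h)=\int p\,dU,\qquad v(h):=-h^2\Lambda''(h)=\int p^2\,dU>0 .
\]
In particular,
\begin{equation}\label{reg}
v(h)\le v(h')\le(h'/h)^2v(h)\qquad(h\le h').
\end{equation}
Let $\Prob_h$ be the probability with density $e^{-h^{\alpha/2}J}/L(h)$, and let
$\E_h$ be its expectation. By \eqref{dual},
$\Lambda'(h)=\frac\alpha2h^{\alpha/2-1}\E_hJ$, and $\E_hJ$ decreases from $\E J$
as $h$ grows. Therefore $\Lambda'$ decreases from $\infty$ to $0$, and
\begin{equation}\label{vsize}
(1-\alpha/2)\,h\Lambda'(h)\le v(h)\le h\Lambda'(h).
\end{equation}

Given $\e>0$ and $a\in\bbh$, we define $h$, $v$, $\ell$ and $M_a(\e)$ by
\begin{gather*}
\Lambda'(h)=\e^2/2,\qquad v=v(h),\qquad
e^{-\ell}=L_a(h)/L(h)=\E e^{-hY_a},\\
M_a(\e)=(2\pi v)^{-1/2}e^{h\e^2/2}L_a(h).
\end{gather*}
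With the notation $\Psi^*(x)=\sup_{t>0}(\Psi(t)-tx)$, we have
\[
M_a(\e)=(2\pi v)^{-1/2}\exp\{-\Lambda^*(\e^2/2)-\ell\}.
\]
As $\e\to0$, $h\to\infty$ and $v$ increases to the total mass of $U$. This mass
is infinite if $\mu$ is infinite-dimensional. Indeed,
$\Lambda(h)\le\Lambda(1)+U((0,\infty))\log h$ for $h\ge1$. On the other hand,
for every $n$ some $n$-dimensional projection of $X$ has a bounded density, so
that $L(h)=O(h^{-n/2})$.

\begin{prop}\label{upper}
For every measure $\mu$ with the ch.f. \eqref{chf}, all $a\in\bbh$ and all
$\e>0$,
\[
\mu(S_\e(a))\le\sqrt{1+1/v}\;M_a(\e).
\]
\end{prop}

\begin{proof}
Let $x=\e^2/2$ and $z=h(1+it)$, $t\in\bbr$. By \eqref{thorin} and analytic
continuation,
\[
\chi(t):=e^{ithx}\frac{L(z)}{L(h)}=\exp\int\big(itp-\log(1+itp)\big)\,dU .
\]
Since $\log(1+t^2p^2)\ge p^2\log(1+t^2)$,
\begin{equation}\label{decay}
|\chi(t)|\le(1+t^2)^{-v/2}.
\end{equation}
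By Proposition \ref{structure}(i), the distribution function of $\|X-a\|^2/2$
has the Laplace transform $z^{-1}L(z)\E e^{-zY_a}$. By \eqref{decay} this is
integrable on the line $\Re z=h$. Fourier inversion gives
\begin{equation}\label{inv}
\mu(S_\e(a))=\frac{e^{hx}L(h)}{2\pi}\int_{\bbr}
\frac{\chi(t)\,\E e^{-zY_a}}{1+it}\,dt .
\end{equation}
It remains to note that $|\E e^{-zY_a}|\le e^{-\ell}$ and
\[
\int_{\bbr}(1+t^2)^{-(v+1)/2}dt
=\frac{\sqrt\pi\,\Gamma(\frac v2)}{\Gamma(\frac{v+1}2)}
\le\frac{\sqrt{2\pi(v+1)}}v .
\]
The last inequality is the log-convexity bound
$\Gamma(\frac v2+1)^2\le\Gamma(\frac{v+1}2)\Gamma(\frac{v+3}2)$.
\end{proof}

We turn to lower bounds. For $a=0$ we use the standard saddle point
calculation, compare \cite{Sy,L}. The other centres are then reached through
Proposition \ref{structure}(i).

\begin{prop}\label{lower}
There is an absolute constant $C$ such that for every $\mu$ with the ch.f.
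\eqref{chf}, and all $a$ and $\e$ with $v\ge C$ and $\ell\le v/4$,
\[
\mu(S_\e(a))\ge e^{-C(1+\ell)^2/v}M_a(\e).
\]
In particular, if $\mu$ is infinite-dimensional, then as $\e\to0$
\begin{equation}\label{exact}
\mu(S_\e)=\frac{\exp\{h\Lambda'(h)-\Lambda(h)\}}{\sqrt{-2\pi h^2\Lambda''(h)}}
\,\big(1+O(1/v)\big),
\end{equation}
and $\mu(S_\e(a))\sim M_a(\e)$ for any centres $a=a(\e)$ with
$\ell=o(\sqrt v)$.
\end{prop}

\begin{proof}
All constants in this proof are absolute. First let $a=0$ and $v\ge1$. Write
$\chi(t)=\exp\{-vt^2/2+r(t)\}$ and $v_3=\int p^3dU\le v$. Taylor's formula gives
\[
|r(t)|\le v|t|^3/3,\qquad|r(t)-iv_3t^3/3|\le vt^4/4 .
\]
For $|t|\le1$, \eqref{decay} gives $|\chi(t)|\le e^{-vt^2/3}$. Using
$|e^r-1-r|\le|r|^2\max(1,|e^r|)$, we obtain for these $t$
\[
\frac{\chi(t)}{1+it}=e^{-vt^2/2}\Big(1-it+\frac{iv_3t^3}3\Big)
+O\big((t^2+vt^4+v^2t^6)e^{-vt^2/3}\big).
\]
The odd terms integrate to zero, so the integral over $[-1,1]$ is
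$\sqrt{2\pi/v}+O(v^{-3/2})$. By \eqref{decay}, the integral over $|t|>1$ is at
most $\pi2^{-(v-1)/2}$ in modulus. Hence \eqref{inv} gives \eqref{exact} for
every $\mu$, whenever $v\ge1$.

Let $F$ be the distribution function of $\|X\|^2/2$, let $x=\e^2/2$, and let
$0\le t\le v/2$. By \eqref{vsize}, $x'=x-t/h>0$. Define $h'\ge h$ by
$\Lambda'(h')=x'$. Then
\[
\frac th=\int_h^{h'}\frac{v(s)}{s^2}\,ds\ge v\Big(\frac1h-\frac1{h'}\Big),
\]
so $h'/h\le(1-t/v)^{-1}\le1+2t/v$. Consequently
\[
\Lambda^*(x')=\Lambda(h')-h'x+th'/h\le\Lambda^*(x)+t+2t^2/v,
\]
and $v\le v(h')\le ve^{4t/v}$ by \eqref{reg}. We apply \eqref{exact} at $x'$ and
find that, for $v$ large enough,
\begin{equation}\label{local}
F(x-t/h)\ge M_0(\e)\exp\{-t-C_1(1+t)^2/v\},\qquad0\le t\le v/2 .
\end{equation}

Now put $Z=hY_a$, and let $\widetilde\Prob$ be the probability with density
$e^{\ell-Z}$. Then $\widetilde\Prob(Z>s)\le e^{\ell-s}$ for all $s$. It follows
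that
\[
\widetilde\E(1+Z)^2\le5(1+\ell)^2,\qquad
\widetilde\Prob(Z\le v/2)\ge1-e^{-v/4}\ge\tfrac12 .
\]
By Proposition \ref{structure}(i), \eqref{local}, and Jensen's inequality
conditionally on $\{Z\le v/2\}$,
\begin{align*}
\mu(S_\e(a))=\E F(x-Z/h)
&\ge M_0(\e)e^{-\ell}\,\widetilde\E\big[e^{-C_1(1+Z)^2/v};\,Z\le v/2\big]\\
&\ge M_a(\e)(1-e^{-v/4})\,e^{-10C_1(1+\ell)^2/v}.
\end{align*}
This is the required bound. The last assertion follows from it and from
Proposition \ref{upper}.
\end{proof}

\begin{remark}
For a Gaussian measure, \eqref{exact} is Sytaya's formula. The order $1/v$ of
the error cannot be improved uniformly in $\mu$. Indeed, if $\mu$ has dimension
$n$, then $v$ and $h\e^2/2$ tend to $k=n/2$. Since $\mu$ has a continuous
density which is positive at zero, $\mu(S_\e)/M_0(\e)$ tends to
\[
\sqrt{2\pi k}\,k^ke^{-k}/\Gamma(k+1)=1-1/(12k)+O(k^{-2}).
\]
\end{remark}

\begin{remark}
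Both conditions on $\ell$ are of the right order. Let $\mu$ be
infinite-dimensional and let $a$ be orthogonal to its support. Then
$Y_a=\|a\|^2/2$ and $\mu(S_\e(a))=F(x-\ell/h)$. We have
$(\Lambda^*)''(x)=h^2/v$. So if $\ell/\sqrt v\to c$, then \eqref{exact} and
\eqref{reg} give $\mu(S_\e(a))/M_a(\e)\to e^{-c^2/2}$. If
$\ell>2v/(2-\alpha)$, then $\|a\|>\e$ by \eqref{vsize}, and the ball has measure
zero.
\end{remark}

To use \eqref{exact}, it is enough to know $\Lambda$ up to $o(1)$. No
information on its derivatives is needed.

\begin{lemma}\label{compare}
Let $\Lambda_1,\Lambda_2$ be finite functions of the form \eqref{thorin}, with
measures of infinite mass, and suppose that $\Lambda_1(h)-\Lambda_2(h)\to c\in\bbr$
as $h\to\infty$. For small $x>0$ define $h_j$ and $v_j$ by $\Lambda_j'(h_j)=x$
and $v_j=-h_j^2\Lambda_j''(h_j)$. Then $\Lambda_1^*(x)-\Lambda_2^*(x)\to c$ and
$v_1/v_2\to1$ as $x\to0$.
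\end{lemma}

\begin{proof}
We have $h_j\to\infty$ and $v_j\to\infty$. The first assertion follows from
\[
(\Lambda_1-\Lambda_2)(h_2)\le\Lambda_1^*(x)-\Lambda_2^*(x)
\le(\Lambda_1-\Lambda_2)(h_1).
\]
Put $\psi_j(t)=\Lambda_j(t)-tx$ and $h_\pm=h_1(1\pm v_1^{-1/2})$. By Taylor's
formula and \eqref{reg}, $\psi_1(h_\pm)-\psi_1(h_1)\to-1/2$. Hence also
$\psi_2(h_\pm)-\psi_2(h_1)\to-1/2$. Since $\psi_2$ is concave, $h_-<h_2<h_+$ for
small $x$. By \eqref{reg} again,
\[
\psi_2(h_+)+\psi_2(h_-)-2\psi_2(h_1)=-(1+o(1))\,v_2/v_1 .
\]
The left side tends to $-1$, which proves the second assertion.
\end{proof}

If $\mu$ is full, then the ch.f. of $\pi_nX$ is integrable on $\bbr^n$. So
$\pi_nX$ has a bounded continuous density $f_n$, and $f_n(0)>0$.

\begin{prop}\label{limit}
Let $\mu$ be full. For every $a\in\bbh$ the sequence $f_n(\pi_na)/f_n(0)$ is
non-increasing. Its limit $f(a)\in[0,1]$ does not depend on the orthonormal
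basis. If $V$ is a self-adjoint trace-class operator with eigenvalues
$\nu_j>-1$, then
\begin{equation}\label{ratio}
\lim_{\e\to0}\frac{\Prob\{\|(I+V)^{1/2}(X-a)\|\le\e\}}{\Prob\{\|X\|\le\e\}}
=\frac{f(a)}{\sqrt{\det(I+V)}} .
\end{equation}
\end{prop}

\begin{proof}
We have $\rho_n(h)\to f_n(\pi_na)/f_n(0)$ as $h\to\infty$, and
$\rho_n(h)\to L_a(h)/L(h)$ as $n\to\infty$. By Proposition \ref{structure}(ii)
the sequence is non-increasing, and both iterated limits equal
$\inf_{n,h}\rho_n(h)$. Thus $e^{-\ell}\to f(a)$ as $\e\to0$.

If $f(a)>0$, then $\ell$ is bounded, and Proposition \ref{lower} gives
\eqref{ratio} for $V=0$. If $f(a)=0$, the same conclusion follows from
Proposition \ref{upper} and \eqref{exact}. In particular, $f$ does not depend on
the basis.

Choose a basis of eigenvectors of $V$, and put $B=(I+V)^{1/2}$. The vector $BX$
is symmetric stable and full. Its density ratios at $Ba$ equal those of $X$ at
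$a$. By the case already proved, it remains to consider $a=0$. By \eqref{exact}
and Lemma \ref{compare}, it suffices to show that
\[
\E e^{-h\|BX\|^2/2}\big/L(h)\to\det(I+V)^{-1/2}\qquad(h\to\infty).
\]
Put $\kappa_j=\nu_j/(1+\nu_j)$ and $N=\frac12\sum_j\kappa_jg_j^2$. Then
$\sum_j|\kappa_j|<\infty$ and $\sup_j\kappa_j<1$. In \eqref{dual}, passing from
$X$ to $BX$ replaces $g_j$ by $\sqrt{1+\nu_j}\,g_j$. The law of this sequence
has the density $\det(I+V)^{-1/2}e^N$ with respect to the law of $(g_j)$. So we
must prove that $\E_he^N\to1$.

For $y=\pi_ny$, Gaussian integration gives
\[
\E e^{g(y)-h^{\alpha/2}J_n}
=e^{\|y\|^2/2}\,\E\big[\cos(\sqrt h\,(y,X))\,e^{-h\|\pi_nX\|^2/2}\big].
\]
By Fatou's lemma, $\E_he^{g(y)}\le e^{\|y\|^2/2}$ for all $y\in\bbh$. Expanding
at $y=0$, and averaging over a Gaussian $y$, we get respectively
\begin{equation}\label{subg}
\E_hg(y)^2\le\|y\|^2,\qquad
\E_h\exp\Big\{\frac12\sum_jc_jg_j^2\Big\}\le\prod_j(1-c_j)^{-1/2}
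\end{equation}
for $0\le c_j<1$. Thus $\sup_h\E_he^{rN}<\infty$ for some $r>1$, and it is enough
to show that $N\to0$ in $\Prob_h$-probability. Since
$\E_h\sum_{j>n}|\kappa_j|g_j^2\le\sum_{j>n}|\kappa_j|$, this will follow if
\[
m_h(y):=\E_h\min(1,|g(y)|)\to0\qquad\text{for every }y\in\bbh .
\]

We have $J\le2J_n+2\int|g(s-\pi_ns)|^\alpha\sigma(ds)$. The two terms are
independent. The first is arbitrarily small with positive probability, and the
mean of the second tends to zero as $n\to\infty$. So $\Prob(J<t)>0$ for all
$t>0$, and $\Lambda(h)=o(h^{\alpha/2})$. Since $\Lambda$ is concave in
$h^{\alpha/2}$, with derivative $\E_hJ$,
\[
\int m_h(s)^2\sigma(ds)\le\E_hJ\le h^{-\alpha/2}\Lambda(h)\to0 .
\]
By \eqref{subg} the functions $m_h$ are $1$-Lipschitz. Hence $m_h\to0$ on the
support of $\sigma$. The set of $y$ with $m_h(y)\to0$ is a closed linear
subspace, and so it is $\bbh$.
\end{proof}

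Our last estimate bounds $\Lambda$ directly in terms of $\sigma$. It uses a
regularized form of Lewis's change of density \cite{Le}, obtained by iteration
as in \cite{CP}. The idea of combining Lewis's position with the Brascamp--Lieb
inequality is due to Ball \cite{Ba}. We need the inequality in his form: if
$u_j\in\bbr^n$ are unit vectors, $m_j>0$ and $\sum_jm_ju_j\otimes u_j=I$, then
for integrable $\phi_j\ge0$
\begin{equation}\label{BL}
\int_{\bbr^n}\prod_j\phi_j((y,u_j))^{m_j}dy
\le\prod_j\Big(\int_\bbr\phi_j\Big)^{m_j}.
\end{equation}
Let $c_\alpha=(\sqrt{2/\pi}\,\Gamma(1+1/\alpha))^\alpha$, so that
$\int e^{-c_\alpha|t|^\alpha}dt=\sqrt{2\pi}$, and let
$k_\alpha=2c_\alpha\E|g_1|^\alpha$. We have $k_1=4/\pi$, and $k_\alpha\to1$ as
$\alpha\to2$. For a non-negative trace-class operator $T$ put
\[
\mathcal F_h(T)=\frac{h^{\alpha/2}}{c_\alpha}
\int\big((I+T)^{-1}s,s\big)^{\alpha/2-1}\,s\otimes s\;\sigma(ds).
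\]

\begin{prop}\label{explicit}
For every $h>0$ the iterates of $\mathcal F_h$, started from $0$, increase to a
trace-class fixed point $T_h$. With $D(h)=\frac12\log\det(I+T_h)$,
\[
D(h)\le\Lambda(h)\le D(h)+\frac{k_\alpha-1}2\tr\big[T_h(I+T_h)^{-1}\big]
\le k_\alpha D(h).
\]
If $\mu$ is infinite-dimensional, then as $\e\to0$
\[
D^*(\e^2/2)\le-\log\mu(S_\e)
\le(1+o(1))\,k_\alpha D^*\big(\e^2/(2k_\alpha)\big).
\]
\end{prop}

\begin{proof}
The map $\mathcal F_h$ preserves order, and
$\tr\mathcal F_h(T)\le c(1+\tr T)^{1-\alpha/2}$ with $c$ independent of $T$. So
the iterates increase and have bounded traces. By monotone convergence their
limit $T=T_h$ is a fixed point. Put $R=(I+T)^{-1}$ and
$\omega(ds)=c_\alpha^{-1}h^{\alpha/2}(Rs,s)^{\alpha/2-1}\sigma(ds)$. Then
\[
T=\int s\otimes s\,d\omega,\qquad
L(h)=\E\exp\Big\{-c_\alpha\int|g(s)|^\alpha(Rs,s)^{1-\alpha/2}d\omega\Big\}.
\]
We estimate the last expectation for an arbitrary finite measure $\omega$ on the
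sphere, with $T$ and $R$ defined by $\omega$. Replace $\omega$ by its images
under finitely valued maps of the sphere which converge pointwise to the
identity. Then $T$ converges in trace norm, and the exponent converges in $L_1$.
So we may assume that $\omega=\sum_j\omega_j\delta_{s_j}$ is finitely supported,
and work in $\bbr^n$.

Put $m_j=\omega_j(Rs_j,s_j)$ and $u_j=R^{1/2}s_j/\|R^{1/2}s_j\|$. Then
\[
R+\sum_jm_ju_j\otimes u_j=I,\qquad\sum_jm_j=\tr TR .
\]
The substitution $g=R^{1/2}y$ shows that the expectation equals
$(\det R)^{1/2}\,\Theta$, where
\[
\Theta=(2\pi)^{-n/2}\int\exp\Big\{-\frac12(Ry,y)
-c_\alpha\sum_jm_j|(y,u_j)|^\alpha\Big\}dy .
\]
Apply \eqref{BL} to the vectors $u_j$, with the function
$e^{-c_\alpha|t|^\alpha}$, together with the eigenvectors of $R$, with the
function $e^{-t^2/2}$. All these functions have integral $\sqrt{2\pi}$, and the
weights sum to $n$. Hence $\Theta\le1$. On the other hand, by Jensen's
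inequality,
\[
\Theta=\E\exp\sum_jm_j\Big(\frac{g(u_j)^2}2-c_\alpha|g(u_j)|^\alpha\Big)
\ge\exp\Big\{-\frac{k_\alpha-1}2\tr TR\Big\}.
\]
This proves the first two inequalities, and shows that $k_\alpha\ge1$. The third
follows from $t/(1+t)\le\log(1+t)$.

Finally, $-\log\mu(S_\e)\ge\Lambda^*(\e^2/2)$ by Chebyshev's inequality. Also
\[
\Lambda^*(\e^2/2)=\int\big(-\log(1-p)-p\big)\,dU\ge v/2,
\]
so \eqref{exact} gives $-\log\mu(S_\e)\sim\Lambda^*(\e^2/2)$. It remains to
insert $D\le\Lambda\le k_\alpha D$.
\end{proof}

We finish with three examples.

\begin{example}
Consider the two families of \cite{P}, with $\lambda_j>0$ and
$\sum_j\lambda_j<\infty$. For the ch.f.
$\exp\{-\frac12\sum_j\lambda_j|y_j|^\alpha\}$, Proposition \ref{limit} gives
\[
f(a)=\prod_j\frac{p_\alpha(a_j\lambda_j^{-1/\alpha})}{p_\alpha(0)},
\]
where $p_\alpha$ is the density with the ch.f. $e^{-|t|^\alpha/2}$. The product
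is positive exactly when $\sum_ja_j^2\lambda_j^{-2/\alpha}<\infty$. The operator
$V$ in \eqref{ratio} need not be diagonal.

For the ch.f. $\exp\{-\frac12(\sum_j\lambda_jy_j^2)^{\alpha/2}\}$ we can write
$X=\sqrt\eta\,(\sqrt{\lambda_j}\,g_j)_j$, with an independent positive
$\alpha/2$-stable $\eta$. Then
\[
\frac{f_n(\pi_na)}{f_n(0)}=\frac1{\E\eta^{-n/2}}\,
\E\Big[\eta^{-n/2}\exp\Big\{-\frac1{2\eta}\sum_{j\le n}\frac{a_j^2}{\lambda_j}\Big\}\Big].
\]
The law of $\eta$ reweighted by $\eta^{-n/2}$ concentrates at zero as
$n\to\infty$. So for this measure $\mu(S_\e(a))=o(\mu(S_\e))$ for every $a\ne0$.
\end{example}

\begin{example}
Let $X(t)$, $0\le t\le1$, be the L\'evy process with
$\E e^{iyX(t)}=e^{-t|y|^\alpha}$, regarded as a vector in $L_2[0,1]$. Here $J$ is
distributed as $\int_0^1|W(t)|^\alpha dt$, where $W$ is a Wiener process. Let
$\lambda$ be the least eigenvalue of $-\frac12\frac{d^2}{dx^2}+|x|^\alpha$ in
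$L_2(\bbr)$, and let $\psi>0$ be its normalized eigenfunction. Put
$\gamma=\alpha/(2+\alpha)$. Brownian scaling and the Feynman--Kac formula give
\[
L(h)=\E\exp\Big\{-\int_0^{h^\gamma}|W(t)|^\alpha dt\Big\}
\sim e^{-\lambda h^\gamma}\,\psi(0)\int_\bbr\psi .
\]
The function $\lambda h^\gamma$ has the form \eqref{thorin}. So \eqref{exact}
and Lemma \ref{compare} yield
\[
\Prob\{\|X\|_{L_2}\le\e\}\sim
\frac{\psi(0)\int_\bbr\psi}{\sqrt{2\pi\gamma K}}\;\e^{\alpha/2}
\exp\{-K\e^{-\alpha}\},\qquad
K=(1-\gamma)\lambda(2\gamma\lambda)^{\alpha/2}.
\]
The logarithmic asymptotics, and its reduction to the Wiener process, were
known; see \cite[Section 6.3]{LS}. At $\alpha=2$ the formula becomes the
classical one for $\sqrt2\,W$.
\end{example}

\begin{example}
Let $\phi$ be a real $1$-periodic function of norm one in $L_2[0,1]$, with
Fourier coefficients $\phi_k$, $k\in\mathbb Z$. Consider the moving average
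$\int_0^1\phi(t-s)\,dX(s)$ of the preceding process. Its spectral measure is the
law of a uniformly shifted copy of $\phi$. Each iterate of $\mathcal F_h$ is
therefore a multiple of the convolution operator with eigenvalues $|\phi_k|^2$.
Proposition \ref{explicit} applies with
\[
D(h)=\frac12\sum_k\log(1+r|\phi_k|^2),
\]
where $r$ is the unique positive root of
\[
c_\alpha r^{\alpha/2}
\Big(\sum_k\frac{r|\phi_k|^2}{1+r|\phi_k|^2}\Big)^{1-\alpha/2}=h^{\alpha/2}.
\]
No regularity of the sequence $(\phi_k)$ is required.
\end{example}

\end{document}
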